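# The Price of a Node in Bayesian Neural Networks: Sharp Lower Bounds and Optimal Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction rate of Jantre, Bhattacharya and Maiti for spike-and-slab node selection charges each retained node for the full width of the preceding layer, pruned nodes included. We determine how far this charge can be lowered by changing the layer-wise inclusion probabilities. Consider a sufficiently deep ReLU network of depth $L$ and width $k$, and a regression function with $s$ nodes per layer. For their model and prior, with $k\le\sqrt{n/(L\log n)}$, the squared rate has exact order $skL^2\log n/n$. This removes a factor $L^3\log n$ from their bound. Our main result optimizes over all inclusion probabilities up to $1/k$. If the error variance exceeds the variance in the likelihood by any fixed amount, the best squared rate in Hellinger plus in-sample loss is, up to constants,
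$$\frac{sL^2\log n}{n}\,\min\Big\{k,\sqrt{\frac{n}{L\log n}}\Big\}.$$
This holds for the exact and the variational posterior. In particular, the wide networks cannot estimate a linear function faster than $n^{-1/4}$. We also locate, layer by layer, the threshold on the inclusion probabilities that is responsible.

## 1 Introduction

Pruning whole nodes shrinks both dimensions of a weight matrix. If two consecutive layers each keep $s$ of their $k$ nodes, about $s^2$ weights remain between them. One would hope that the statistical error falls in the same proportion.

Jantre, Bhattacharya and Maiti (2021), hereafter JBM, select nodes with independent Bernoulli indicators and a Gaussian slab. Their theory has two features that look conservative. First, each layer contributes about $sk/n$ to the squared rate, rather than $s^2/n$. Second, the inclusion probabilities are exponentially small in the product of width and depth. In their experiments, JBM keep these probabilities above $10^{-50}$ and fix the noise variance at one.

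We show that both features are forced once the noise variance is slightly underestimated. Independent indicators charge linearly for nodes, whereas $2m$ nodes in adjacent layers carry $m^2$ weights. A price per node that prevents $m\approx k$ nodes from fitting noise must therefore be of order $k$. The same price is then paid by the $s$ nodes that carry the signal.

**Related Work.** The factor $sk$ also appears in the rates of Jantre et al. (2023) for group lasso and horseshoe slabs. Kong et al. (2023) obtain adaptive, nearly minimax rates for the exact posterior. Their indicators are dependent, with a penalty quadratic in the number of nodes. Castillo and Egels (2025) and Nguyen et al. (2026) use tempered likelihoods, for which prior mass alone gives a rate. All of these are upper bounds. Coker et al. (2022) show that dense mean-field networks with odd activations ignore a fixed data set as the width grows. We know of no published lower bound on the rate of node selection.

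Our threshold is a minimal penalty in the sense of Birgé and Massart (2007). Bayesian overfitting under misspecification goes back at least to Grünwald and Langford (2007). Zhu and Srebro (2025) and Zhu et al. (2026) quantify it for worst-case priors in classification. Here we study the best prior in a given family.

The constructions borrow several known ideas:

- bit extraction (Bartlett et al., 2019);
- storing $m^2$ values with $O(m)$ nodes (Yun et al., 2019);
- reading the Kullback–Leibler term as a code length (Hinton and van Camp, 1993), which we combine with classical pulse-position coding;
- sawtooth functions and the counting of linear pieces (Telgarsky, 2016);
- the index function of one-way communication (Kremer et al., 1999).

**Detailed Contributions.**

1. We find, up to constants, the best rate attainable by layer-wise inclusion probabilities (Theorem 4.7).
2. For unequal widths, we show that the critical price of a node has order width × remaining depth × $\log n$, until the width reaches about $\sqrt n$ (Theorem 4.6).
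3. In the correctly specified model of JBM, we find the exact rate of their procedure (Corollary 4.8).

## 2 Nonparametric regression: deep ReLU networks

We observe $Y_i=\eta_0(X_i)+e_i$ for $i\le n$. The $X_i\sim U[0,1]^p$ and $e_i\sim N(0,\sigma^2)$ are all independent, $\eta_0$ is bounded, and $\sigma\ge1$ is fixed. The likelihood uses variance one, so $\sigma=1$ is the model of JBM.

The network $\eta_\theta$ has layers $l=0,\dots,L$. Layer $l$ has $k_{l+1}$ nodes, each with a row of $k_l$ weights and a bias, where $k_0=p$ and $k_{L+1}=1$. Layers $l<L$ apply $\psi(u)=\max(u,0)$. Let $\mathcal F(L,\boldsymbol k,\boldsymbol s,\boldsymbol B)$ consist of the networks whose layer $l$ has at most $s_l$ nonzero rows, each of $L_1$ norm at most $B_l$. We set $s_{-1}=p$ and $s_L=1$.

Write $\Delta=\eta_\theta-\eta_0$ and $\|\Delta\|_n^2=n^{-1}\sum_i\Delta(X_i)^2$. The log likelihood ratio, the squared Hellinger distance between the unit-variance models, and our loss are
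$$\Lambda=\sum_i\Big\{e_i\Delta(X_i)-\tfrac12\Delta(X_i)^2\Big\},\qquad d_H^2=\int(1-e^{-\Delta^2/8})\,dx,\qquad \ell=d_H^2+\|\Delta\|_n^2 .$$

Throughout, we fix $\alpha\in(0,1/5]$ and assume
$$n^\alpha\le k_l\le n^{1/\alpha}\quad(1\le l\le L),\qquad p\le n,\qquad \log L=o(\log n).$$
This allows both constant depth and $L\asymp\log n$. Unless stated otherwise, constants $c,C$ depend only on $\alpha$ and $\sigma$, and $n$ is large. The architecture, the prior and $\eta_0$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Node selection with layer-wise prices

**Prior:** The hidden rows are independent. Row $j$ of layer $l$ is $N(0,I)$ if $z_{lj}=1$ and zero otherwise, with
$$z_{lj}\sim{\rm Ber}(\lambda_l),\qquad \lambda_l=e^{-a_l}/k_{l+1},\qquad a_l\ge0 .$$
The output row is $N(0,I)$. We call $a_l$ the *price* of a node in layer $l$. Put $N_l=\sum_jz_{lj}$, $N_{-1}=p$, $N_L=1$ and $A(z)=\sum_{l<L}a_lN_l$.

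Denote this prior by $\pi$, and the prior with zero prices by $\pi_0$. Since $(1-1/k)^k\ge e^{-2}$ for $k\geq 2$, we have $d\pi/d\pi_0\le e^{2L-A}$. Hence, for every distribution $q$ of $(\theta,z)$,
$$d_{KL}(q,\pi)\ge d_{KL}(q,\pi_0)+E_qA-2L. \tag{1}$$
Also,
$$A(z)\le-\log\pi(z)\le A(z)+\sum_{l<L}N_l\log k_{l+1}+2L. \tag{2}$$

**Posterior:** The exact posterior is $d\Pi=Z^{-1}e^\Lambda d\pi$, where $Z=E_\pi e^\Lambda$.

**Variational family:** Under $q\in\mathcal Q^{MF}$ the rows are independent. Each is Gaussian with diagonal covariance with probability $\gamma_{lj}\in[0,1]$, and zero otherwise. The output row is always present.

**Variational posterior:** Up to an additive constant, the evidence lower bound (ELBO) is
$$\mathcal L(q)=E_q\Lambda-d_{KL}(q,\pi)=\log Z-d_{KL}(q,\Pi). \tag{3}$$
Let $\pi^*\in\mathcal Q^{MF}$ be any measurable choice with $\mathcal L(\pi^*)\ge\sup_{\mathcal Q^{MF}}\mathcal L-1$.

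## 4 Sharp posterior contraction rates

Corollary 4.5 of JBM takes $a_l=C_l(k_l+1)\vartheta_l$ and states the squared Hellinger rate $(\sum_lr_l+\xi)\sum_lu_l$. Here $\xi=\min_{\mathcal F(L,\boldsymbol k,\boldsymbol s,\boldsymbol B)}\|\eta_\theta-\eta_0\|_\infty^2$ and
$$r_l=s_l(k_l+1)\vartheta_l/n,\qquad u_l=(L+1)^2\log\{n(L+1)k_{l+1}(k_l+1)\},$$
$$\vartheta_l=\frac{B_l^2}{k_l+1}+\sum_{j\ne l}\log B_j+L+\log\Big\{nk_{l+1}(k_l+1)\sum_ju_j\Big\}.$$

Our results use $\tau_l=(L-l+1)\log n$, which is the order of the information that one weight of layer $l$ can store. Define
$$m_0=p,\qquad m_L=1,\qquad m_l=\min\{k_l,k_{l+1},\sqrt{n/\tau_l}\}\quad(0<l<L),$$
and let ${\rm cap}(z)=\sum_{l=0}^L\tau_lN_l(N_{l-1}+1)$. The five lemmas below are proved in Appendix A. The first three control the ELBO from above and below.

**Lemma 4.1 (Price bound).** *Let $\kappa_n=Cn^{\sigma^2-1}\sqrt{\log n}$. W.h.p., for all $q$,*
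$$\mathcal L(q)\le-E_qA+n\min\Big\{\tfrac{\sigma^2-1}{2}E_q\|\Delta\|_n^2,\ \kappa_nE_qd_H^2\Big\}+3L\log n .$$

**Lemma 4.2 (Capacity bound).** *W.h.p., for all $z$ and all $\theta$ supported on $z$,*
$$\Lambda\le-cn\ell+C\min\{n,{\rm cap}(z)\}+CL\log n .$$

**Lemma 4.3 (Kullback–Leibler bound).** *Fix $\boldsymbol s$ and $\boldsymbol B$ with $B_l\le n$. W.h.p. $\mathcal L(\pi^*)\ge-CR$, where*
$$R=n\xi+\sum_{l<L}s_la_l+\sum_{l\le L}s_l\{B_l^2+(s_{l-1}+1)L\log n\}.$$

The next lemma exploits low prices. Put $L_0=4\lceil20/\alpha\rceil+3$. Call layer $l$ *$c$-cheap* if $L_0\le l\le L-L_0$, $p\le m_l$, and
$$a_{l-1}+a_l\le c\,m_l\tau_l,\qquad \sum_ja_j\le n^{-\alpha/2}m_l^2\tau_l .$$
The last inequality ensures that narrow paths through the other layers are affordable.

**Lemma 4.4 (Two cheap layers).** *For each integer $t\ge2$ there is $c_t>0$ with the following property. Suppose $\eta_0=0$ and layer $l$ is $c_t$-cheap. Then, for a deterministic $G\ge c_tm_l^2\tau_l$, w.h.p. some $q\in\mathcal Q^{MF}$ satisfies*
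$$\mathcal L(q)\ge G\{(\sigma^2-1)t/2-C\log t\},\qquad nE_qd_H^2\ge Gt/20 .$$
*The constant $C$ does not depend on $t$.*

To exploit high prices, we need a function that cannot be computed by moving its nodes to cheaper layers. We work in the following regime.

**Equal-width regime.** Let $k_1=\dots=k_L=k$ and $L\ge640L_0/\alpha^3$. Put
$$\bar k=\min\Big\{k,\sqrt{\frac n{L\log n}}\Big\},\qquad \epsilon_*^2=\frac{s\bar kL^2\log n}{n}.$$
Assume $p\le\bar k$ and $n^\alpha\le B^2\le\bar k$. Assume that either $s=1$ or $n^\alpha\le s\le\min\{p,n^{-\alpha}\bar k\}$. Then $\epsilon_*\to0$. Write $\mathcal F_s$ for the class with $s_l=s$ for $l<L$ and all $B_l=B$.

**Lemma 4.5 (No bottlenecks).** *In this regime, let $l_1=\lfloor\alpha^3L/320\rfloor$. There is $f:[0,1]^p\to[0,1]$ such that, for every $\epsilon\in(0,1]$, the function $\eta_0=\epsilon f$ lies in $\mathcal F_s$. Every network with $d_H^2\le\epsilon^2/25000$ has $N_l\ge1$ for all $l$, and $N_l\ge s/8$ for all $0\le l<l_1$.*

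We can now state the threshold and the rate that it implies.

**Theorem 4.6 (Minimal prices).** *The following hold for general widths.*

*(i) There is $C_*$ such that, if $a_l\ge C_*(m_l\tau_l+m_{l+1}\tau_{l+1})$ for all $l<L$, then w.h.p. $nE_{\pi^*}\ell\le CR$ and*
$$nE_q\ell\le C\{R+d_{KL}(q,\Pi)\}\quad\text{for all }q. \tag{4}$$

*(ii) Let $\sigma>1$. There is $c>0$ such that, if layer $l$ is $c$-cheap and $\eta_0=0$, then w.h.p. $nE_q\|\Delta\|_n^2\ge cm_l^2\tau_l$ for both $q=\pi^*$ and $q=\Pi$.*

*(iii) Let $\sigma=1$ and $K>0$. There is $c=c(K)>0$ such that, if layer $l$ is $c$-cheap and $\eta_0=0$, then w.h.p. some $q\in\mathcal Q^{MF}$ has $nE_qd_H^2\ge\max\{cm_l^2\tau_l,\,Kd_{KL}(q,\Pi)\}$.*

**Theorem 4.7 (Best rate over all prices).** *Assume the equal-width regime.*

*(i) Take equality in the condition of Theorem 4.6(i). For every $\eta_0\in\mathcal F_s$, w.h.p. $E_{\pi^*}\ell+E_\Pi\ell\le C\epsilon_*^2$.*

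*(ii) Let $\sigma>1$. For every choice of prices there is $\eta_0\in\mathcal F_s$ such that, w.h.p.,*
$$E_{\pi^*}\ell\ge c\epsilon_*^2,\qquad \Pi(\ell\le c\epsilon_*^2)\le e^{-cn\epsilon_*^2},\qquad E_{\pi^*}d_H^2\ge c\epsilon_*^2/\kappa_n .$$
*If $k=\bar k$, then also $\pi^*(\ell>c\epsilon_*^2)\ge c$.*

*(iii) Let $\sigma=1$ and $K>0$. There is $c=c(K)>0$ such that, for every choice of prices, some $\eta_0\in\mathcal F_s$ has the following property w.h.p. Either $\pi^*(d_H^2>c\epsilon_*^2)\ge3/4$, or some $q\in\mathcal Q^{MF}$ has $nE_qd_H^2>K\{n\epsilon_*^2+d_{KL}(q,\Pi)\}$.*

Inequality (4) says that closeness to the posterior guarantees accuracy. By part (iii), beating $\epsilon_*$ requires giving up this guarantee even in the correctly specified model.

**Remark (Rates in terms of $n$).** At constant depth, with $s=1$ and $k\ge\sqrt n$, we have $\epsilon_*\asymp(\log n/n)^{1/4}$. The lower bound then uses only the functions $0$ and $\epsilon x_1$. The upper bound remains valid for $k\ge n$, where the bound of JBM is vacuous.

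**Proof of Theorem 4.6.** For $0<l<L$, the number $\min\{n,\tau_lN_{l-1}N_l\}$ is at most both $\sqrt{n\tau_lN_{l-1}N_l}$ and $\tau_l\min(k_l,k_{l+1})(N_{l-1}+N_l)$. It is therefore at most $m_l\tau_l(N_{l-1}+N_l)$. Adding the biases and the two end layers gives
$$\min\{n,{\rm cap}(z)\}\le2\sum_{l<L}(m_l\tau_l+m_{l+1}\tau_{l+1})N_l+\log n .$$
For large $C_*$, Lemma 4.2 and (1) yield $\mathcal L(q)\le-cnE_q\ell+CL\log n$. Lemma 4.3 gives $\log Z\ge\mathcal L(\pi^*)\ge-CR$. Since $R\ge L\log n$, part (i) follows from (3).

For (ii), choose $t$ so that the braces in Lemma 4.4 exceed 2. Then $\mathcal L(\Pi)\ge\mathcal L(\pi^*)\ge G$, and Lemma 4.1 applies.

For (iii), $EZ=1$, so $\log Z\le\log n$ w.h.p. The $q$ of Lemma 4.4 then has $d_{KL}(q,\Pi)\le CG\log t$. Take $t$ large. ∎

**Proof of Theorem 4.7.**

**Discussion.** If the total price is high, the posterior will not buy the nodes required by Lemma 4.5. Otherwise some pair of adjacent layers is cheap, and Lemma 4.4 applies. In both cases, distributions with small loss have too small an ELBO.

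**Proof.** Part (i) follows from Theorem 4.6(i), because $m_l\tau_l\le2\bar kL\log n$ and hence $R\le Cn\epsilon_*^2$.

For (ii), choose $t$ as in the proof of Theorem 4.6(ii). Let $c_2\in(0,1)$ be a small constant, and put
$$P_0=\max\Big\{\sum_{l<L}a_l,\ \frac s8\sum_{l<l_1}a_l\Big\}.$$
We find $\eta_0\in\mathcal F_s$, $\delta\asymp\epsilon_*^2$ and $P\ge0$ such that
$$d_H^2\le\delta\ \text{ implies }\ A\ge P,\qquad\text{and w.h.p.}\quad \mathcal L(\pi^*)\ge-P/4+(\sigma^2+2)n\delta. \tag{5}$$

*Case 1: $P_0\ge c_2n\epsilon_*^2$.* Take $\eta_0=\epsilon f$ with $\epsilon^2=c_3\epsilon_*^2$, and set $\delta=\epsilon^2/25000$ and $P=P_0$. Lemma 4.5 gives the first assertion. Lemma 4.3, applied to the empty network, gives $\mathcal L(\pi^*)\ge-C(n\epsilon^2+L\log n)$. This gives the second assertion when $c_3/c_2$ is small.

*Case 2: $P_0<c_2n\epsilon_*^2$.* Then $\sum_{l<l_1}a_l\le8c_2\bar kL^2\log n$. Since $l_1\ge2L_0$ and $l_1\asymp L$, some $l\in[L_0,l_1)$ has $a_{l-1}+a_l\le Cc_2\bar kL\log n$. For this $l$ we have $m_l\ge\bar k$ and $\tau_l\ge(L\log n)/2$. Thus
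$$\sum_ja_j\le n\epsilon_*^2\le2Ln^{-\alpha}m_l^2\tau_l. \tag{6}$$
So layer $l$ is $c_t$-cheap when $c_2$ is small. At $\eta_0=0$, Lemma 4.4 gives $\mathcal L(\pi^*)\ge G$, and $G/(n\epsilon_*^2)\to\infty$. Hence (5) holds with $P=0$ and $\delta=\epsilon_*^2$.

We now draw the conclusions. By Lemma 4.1, any $q$ with $q(\ell\le\delta)\ge1/2$ and $E_q\ell\le\delta$ satisfies
$$\mathcal L(q)\le-P/2+\sigma^2n\delta .$$
By Markov's inequality and (5), this forces $E_{\pi^*}\ell>\delta/2$. The Hellinger bound of Lemma 4.1 forces $E_{\pi^*}d_H^2>\delta/(2\kappa_n)$ in the same way.

Next take $q=\Pi(\cdot\mid\ell\le\delta)$. Then $\mathcal L(q)=\log Z+\log\Pi(\ell\le\delta)$ and $\log Z\ge\mathcal L(\pi^*)$. Hence $\Pi(\ell\le\delta)\le e^{-n\delta}$.

If $k=\bar k$, then $kL=o(n\delta)$. Lemma A.5 and (5) give $\pi^*(\ell>\delta)>c_1$. This proves (ii).

For (iii), use the same two cases, with $t$ chosen as in Theorem 4.6(iii) for the constant $2K$. In Case 1, (5) and Lemma 4.1 give $E_{\pi^*}A\le P/4$, so $\pi^*(d_H^2\le\delta)\le1/4$. In Case 2, Theorem 4.6(iii) and (6) give the second alternative. ∎

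We finally return to the model and prior of JBM.

**Corollary 4.8.** *Assume the equal-width regime with $k=\bar k$. Let $\sigma=1$ and $a_l=C_0(k_l+1)\vartheta_l$, for any fixed $C_0>0$. For every $\eta_0\in\mathcal F_s$, w.h.p. $E_{\pi^*}d_H^2\le C\sum_lr_l$. For some $\eta_0\in\mathcal F_s$, w.h.p.*
$$\pi^*\Big(d_H^2>c\sum_lr_l\Big)\ge3/4 .$$
*Here $c,C$ also depend on $C_0$.*

Thus the factor $\sum_lu_l\asymp L^3\log n$ can be removed from their rate, and nothing further can. The proof is in Appendix A.

**Remark (What the lower bound needs).** Take $p=B^2=s\ge n^\alpha$.

*Independence is needed.* Put $A(z)=C\{{\rm cap}(z)-\log n\}$ with $C$ large, and $d\pi\propto e^{-A}d\pi_0$. This is a quadratic penalty like that of Kong et al. (2023). Inequality (1) and the upper bound in (2) still hold. The proof of Theorem 4.6(i) then gives the squared rate $s^2L^2\log n/n$.

*The condition $\sigma>1$ is needed in Theorem 4.7(ii).* Let $\sigma=1$ and $a_l=sL\log n$. Lemmas 4.1 and 4.3 give $E_{\pi^*}\sum_lN_l\le CsL$. The indicators are independent, so $E_{\pi^*}{\rm cap}\le C\tau_0(sL)^2$. Lemma 4.2 then gives the squared rate $s^2L^3\log n/n$.

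**Remark (Covering numbers).** Lemma A.6 of JBM bounds the entropy of $\mathcal F$ by a quantity linear in the number of nodes. It is incorrect as stated. The proof of Lemma 4.4 constructs $\exp(cm_l^2\tau_l)$ networks at mutual sup distance at least one, in a class for which that lemma allows entropy $O(m_lL\log n)$. Our upper bounds do not use it.

## 5 Conclusion and Discussion

For widths up to about $\sqrt n$, the rate $\sum_lr_l$ and the exponentially small inclusion probabilities of JBM have the right order for a procedure that must tolerate an underestimated noise level. For larger widths, the price should stop growing. Removing the width altogether requires something further, such as dependent indicators or a correct variance.

The results concern ReLU networks and near-global maximizers of the ELBO. The minimum depth is a large constant, which we have not optimized. For growing $s$, the lower bound needs $s\ge n^\alpha$ and $p\ge s$. For $\sigma>1$, the bounds match in the loss $\ell$. In Hellinger distance alone they differ by the factor $\kappa_n$, whose exponent vanishes as $\sigma\downarrow1$.

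## Appendix A: Proofs of theoretical results

### A.1 Definitions

**Definition A.1 (Available values).** A value is *available* at a layer if it is an affine function of that layer's outputs.

Let $F:[0,1]\to[0,1]$ be continuous and linear on each of $J$ equal subintervals, and extend it by constants. Then
$$F(u)=F(0)+\sum_{j=0}^J\beta_j\psi(u-j/J),\qquad|\beta_j|\le2J .$$
So if $u$ is available, one further layer of $J+1$ nodes makes $F(u)$ available. A nonnegative value can be copied with one node. An example is the sawtooth $T_J(u)={\rm dist}(Ju,2\mathbb Z)$ on $[0,1]$, which satisfies $T_J\circ T_{J'}=T_{JJ'}$.

**Definition A.2 (Effective weights).** Given $z$, the *effective* weights are the biases of active nodes and the weights entering an active node from an input or another active node. The output node counts as active. Since $\psi(0)=0$, these weights determine $\eta_\theta$.

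### A.2 General Lemmas

**Lemma A.3.** *Let $\Phi(\theta)$ depend on the data, with $Ee^{\Phi(\theta)}\le1$ for each $\theta$. For a fixed distribution $\pi'$, w.h.p. $E_q\Phi\le d_{KL}(q,\pi')+\log n$ for all $q$.*

*Proof.* By Markov's inequality, $E_{\pi'}e^\Phi\le n$ with probability at least $1-1/n$. Apply the Donsker–Varadhan inequality. ∎

**Lemma A.4.** *Fix $z$ and effective weights $\mu$ with $\|\mu\|_\infty\le n$. Split these weights into a set $S$ containing no biases and a set $S'$. Suppose that $\eta_\mu$ is unchanged on a set $\mathcal X$ when each weight in $S$ moves by at most $\rho\le1$. Then some $q\in\mathcal Q^{MF}$ satisfies $E_q\sup_{\mathcal X}|\eta_\theta-\eta_\mu|^2\le n^{-2}$ and*
$$d_{KL}(q,\pi)\le A(z)+\tfrac12\|\mu\|_2^2+|S|\log\frac{L\log n}{\rho}+C|S'|L\log n .$$

*Proof.* Set $\gamma=z$, and leave the ineffective weights of active rows at their prior. Give the effective weights mean $\mu$. Their standard deviation is $\rho/(L\log n)$ on $S$ and $\varsigma=n^{-C'L}$ on $S'$. The divergence bound follows from (2) and the formula for Gaussian divergences.

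Let $\theta'$ be $\theta$ with the weights in $S'$ reset to $\mu$. Let $\zeta$ be the vector of underlying standard normals, and put $D=(1+\max_lk_l)(n+\|\zeta\|_\infty)$. Induction over the layers gives
$$\|\eta_{\theta'}\|_\infty,\ \|\eta_\mu\|_\infty\le D^{L+1},\qquad\|\eta_\theta-\eta_{\theta'}\|_\infty\le(L+1)D^{L+1}\varsigma\|\zeta\|_\infty .$$
There are at most $n^C$ weights, so $ED^{4L+4}\le n^{CL}$. Thus $E_q\|\eta_\theta-\eta_{\theta'}\|_\infty^2\le n^{-3}$ for large $C'$.

Moreover, $\eta_{\theta'}=\eta_\mu$ on $\mathcal X$ unless $\|\zeta\|_\infty>L\log n$. That event has probability at most $n^Ce^{-(L\log n)^2/2}$. By Cauchy–Schwarz it contributes $o(n^{-2})$. ∎

**Lemma A.5.** *There is $c_1>0$ such that the following holds w.h.p. If $\pi^*(\ell>\delta)\le c_1$, then some $(\theta,z)$ with $\ell\le\delta$ satisfies*
$$\mathcal L(\pi^*)\le-A(z)/4+\sigma^2n\delta+2\sum_{l=1}^Lk_l+C\log n .$$

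*Proof.* Apply Lemma A.3 to $2\Lambda-2\sigma^2n\ell$ and to $\Lambda/\sigma^2$. W.h.p., for all $q$,
$$E_q\Lambda\le\sigma^2nE_q\ell+\tfrac12d_{KL}(q,\pi)+\log n,\qquad E_q\Lambda\le\sigma^2\{d_{KL}(q,\pi)+\log n\}. \tag{7}$$

Each $q_z=\pi^*(\cdot\mid z)$ lies in $\mathcal Q^{MF}$, so $\mathcal L(q_z)\le\mathcal L(\pi^*)+1$. Also $\mathcal L(\pi^*)=E_{\pi^*}\mathcal L(q_z)+H$, where $H\le\sum_{l=1}^Lk_l$ is the entropy of $z$. Two applications of Markov's inequality give a $z$ for which $q=q_z$ satisfies
$$\mathcal L(q)\ge\mathcal L(\pi^*)-2H-1,\qquad q(\ell>\delta)\le3c_1 .$$

Let $V=\log(dq/d\pi)$ and $D=E_qV$. Then $V$ equals $-\log\pi(z)$ plus independent terms, one for each Gaussian weight. In particular $D\ge A(z)$. A weight with law $N(\mu,\varsigma^2)$ contributes mean $D_j=(\mu^2+\varsigma^2-1)/2-\log\varsigma$ and variance
$$\mu^2\varsigma^2+(\varsigma^2-1)^2/2\le C(D_j+D_j^2).$$
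Hence $E_qV^2\le C(D+1)^2$.

For any event $\mathcal B$, we have $q(\mathcal B)\,d_{KL}(q(\cdot\mid\mathcal B),\pi)\le E_q[V1_{\mathcal B}]+1$. Apply the first bound in (7) conditionally on $\ell\le\delta$, and the second conditionally on $\ell>\delta$. This gives
$$E_q\Lambda\le\sigma^2n\delta+D/2+(\sigma^2-\tfrac12)E_q[V1_{\ell>\delta}]+C\log n .$$
By Cauchy–Schwarz, the third term is at most $(D+1)/4$ for small $c_1$. Therefore $\mathcal L(q)\le-A(z)/4+\sigma^2n\delta+C\log n$. Finally $q(\ell\le\delta)>0$, so a suitable $\theta$ exists. ∎

### A.3 Proofs of the Lemmas and Corollary in Section 4

**Proof of Lemma 4.1.** We have $E[e^\Lambda\mid X_1,\dots,X_n]=\exp\{(\sigma^2-1)n\|\Delta\|_n^2/2\}$. Lemma A.3 with $\pi'=\pi_0$, together with (1), gives the first bound.

For the second, the event $\Omega=\{\max_i|e_i|\le\sigma\sqrt{2\log n}\}$ holds w.h.p. For real $u$,
$$E\big[e^{e_1u-u^2/2};\,|e_1|\le\sigma\sqrt{2\log n}\big]\le\min\big\{e^{(\sigma^2-1)u^2/2},\ Cn^{\sigma^2-1}\sqrt{\log n}\big\}.$$
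The second entry uses $e_1u-u^2/2\le e_1^2/2$. The minimum is at most $1+\kappa_n(1-e^{-u^2/8})$, as one sees by treating $|u|\le1$ and $|u|>1$ separately. Hence $E[e^\Lambda1_\Omega]\le e^{\kappa_nnd_H^2}$. Apply Lemma A.3 and (1) again. ∎

**Proof of Lemma 4.2.** We use two published results.

(a) *Bartlett et al. (2019, main upper bound).* Consider a ReLU architecture with $D$ layers and linear output, with skip connections allowed. Let $W_i$ count the parameters in its first $i$ layers. On any $J\ge\sum_iW_i$ inputs, the indicator of a positive output takes at most $(4eJD)^{\sum_iW_i}$ patterns.

(b) *Györfi et al. (2002, Theorem 11.2).* For a class of functions bounded by one,
$$P\big(\exists g:\|g\|_2>2\|g\|_n+\varepsilon\big)\le3\,E\mathcal N\,e^{-n\varepsilon^2/288}.$$
Here $\mathcal N$ is its empirical $L_2$ covering number at radius $\sqrt2\varepsilon/24$ on $2n$ sample points.

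Cut the real line at the multiples of $1/n$ in $[-n,n]$, using intervals closed on the right. Let $Q(u)$ be the endpoint nearest zero of the interval containing $u$.

Fix the counts $(N_l)$. They determine the function class, and there are at most $n^{CL}$ choices. Apply (a) with the threshold as an extra input to the output node. Here $\sum_iW_i={\rm cap}(z)/\log n+1$, and we may take $J\le n^C$. So the vector $(Q(\Delta(x_i)))_{i\le2n}$ takes at most $e^{C\,{\rm cap}(z)}$ values on any $2n$ points. If a layer is empty, the class consists of constants and this bound is immediate.

W.h.p. $\sum_ie_i^2\le2\sigma^2n$, and hence $\max_i|e_i|\le n/2$. Write $\Delta_i=\Delta(X_i)$ and $Q_i=Q(\Delta_i)$. Then
$$\Lambda+\tfrac n4\|\Delta\|_n^2=\sum_i(e_i\Delta_i-\Delta_i^2/4)\le\sum_i(e_iQ_i-Q_i^2/4)+C .$$
For a fixed vector $(Q_i)$, the last sum exceeds $2\sigma^2u$ with probability at most $e^{-u}$. Take a union bound conditionally on the design. The left side is also at most $\sum_ie_i^2$. So w.h.p. it is at most
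$$\Gamma(z)=C\min\{n,{\rm cap}(z)\}+CL\log n$$
for all networks.

Next apply (b) to $g=\min(|\Delta|,1)$ with $n\varepsilon^2=C\{{\rm cap}(z)+L\log n\}$, and sum over the counts. Since $d_H^2\le\|g\|_2^2\le1$, w.h.p. $nd_H^2\le8n\|\Delta\|_n^2+\Gamma(z)$ for all networks. The two bounds prove the lemma. ∎

**Proof of Lemma 4.3.** Apply Lemma A.4 to a minimizer defining $\xi$, with $S=\emptyset$ and $\mathcal X=[0,1]^p$. There are at most $\sum_ls_l(s_{l-1}+1)$ effective weights, and $\|\mu\|_2^2\le\sum_ls_lB_l^2$. Thus $d_{KL}(q,\pi)\le CR$ and $E_q\|\Delta\|_\infty^2\le2\xi+2n^{-2}$.

The sum $\sum_ie_iE_q\Delta(X_i)$ is centered with variance at most $C(n\xi+1)$. By Chebyshev's inequality it exceeds $-n\xi-\log n$ w.h.p. Hence $\mathcal L(q)\ge-CR$. ∎

**Proof of Lemma 4.4.**

*Step 1: cells and addresses.* Let $\nu=\lceil\log_2(n/t)\rceil$ and $y=nx_1/(t2^\nu)\in[0,1]$. A *cell* is a set on which $y$ lies in a given dyadic interval of length $2^{-\nu}$. Define the address $\omega\in\{0,1\}^\nu$ by
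$$\omega_i=1\{T_{2^{i-1}}(y)>1/2\}.$$
Each bit halves the interval determined by the earlier bits, so addresses label the dyadic intervals bijectively. Every cell with $\omega_1=0$ has probability $t/n$.

Call such a cell *good* if it contains exactly $t$ design points and their errors sum to at least $\sigma^2t$. Raising a function from 0 to 1 on a good cell adds at least $t(\sigma^2-1/2)$ to $\Lambda$. The probability that a cell is good tends to
$$\varpi=\frac{e^{-t}t^t}{t!}\,P\{N(0,1)\ge\sigma\sqrt t\}\ge e^{-\sigma^2t/2-C\log t}.$$
Let $M$ be the least power of two with $M\ge t/\varpi$. Then $\log M\le\sigma^2t/2+C\log t$.

Let $m,d,g$ be the largest powers of two such that
$$m\le m_l/\sqrt{4tM},\qquad d\le(L-l)/2,\qquad b:=M^g\le n^{\alpha/10}.$$
Then $b>n^{\alpha/20}$. The number $G=m^2dg$ satisfies $2GM\le2^\nu$, and $G\ge c_tm_l^2\tau_l$ for a constant $c_t>0$. This defines $c_t$.

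Split $\omega$ into consecutive blocks $\omega^0,\dots,\omega^4$, where the last four take $m$, $m$, $d$ and $gM$ values. The block $\omega^0$ is nonempty. The cells with $\omega^0=0$ form $G$ groups of $M$ cells. The last $\log_2M$ bits give a cell's position in its group.

A *message* assigns a symbol in $\{0,\dots,M-1\}$ to each group. Its function $f$ equals one on the cell in the named position whenever the symbol is nonzero. It vanishes elsewhere.

*Step 2: the message.* The counts in any fixed number of cells converge to independent Poisson variables, and the groups are exchangeable. Consider the fraction of groups with a good cell in a nonzero position. Its variance tends to zero, and its mean tends to
$$1-(1-\varpi)^{M-1}\ge1-e^{-t/2}>1-1/t .$$
Name such a cell whenever possible, and use the symbol zero otherwise. W.h.p.,
$$\Lambda(f)\ge G(t-1)(\sigma^2-\tfrac12),\qquad nd_H^2(f)\ge(1-e^{-1/8})Gt/2. \tag{8}$$

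*Step 3: storing the message.* The $g$ symbols attached to $(\omega^1,\omega^2,\omega^3)=(i,j,h)$ form a digit $x_{ijh}\in\{0,\dots,b-1\}$, where $0\le h<d$. For a digit $x$, put $I_x=[2x/(2b),(2x+1)/(2b)]$. The map $T_{2b}$ sends each $I_x$ affinely onto $[0,1]$. Therefore
$$\mathcal U_{ij}=\{u\in[0,1]:T_{2b}^{\circ h}(u)\in I_{x_{ijh}}\text{ for all }0\le h<d\}$$
is an interval of length $(2b)^{-d}$.

Let $\mathcal X=\{{\rm dist}(y,2^{-\nu}\mathbb Z)\ge n^{-3}\}$. Its complement has measure $O(n^{-2})$, so w.h.p. $\mathcal X$ contains all design points. We build a network that equals $f$ on $\mathcal X$ for every choice of weights $u_{ij}\in\mathcal U_{ij}$. Below, $|\omega^1-i|$ denotes Hamming distance to the binary label of $i$, and similarly for the other blocks. This distance is affine in $\omega$.

- Layer 0 has the single node $y$. The next $\lceil20/\alpha\rceil$ layers compute all $T_{2^{i-1}}(y)$ in parallel, by composing sawtooths with at most $b$ pieces.
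- The next $3\lceil20/\alpha\rceil$ layers apply $u\mapsto b(u-\frac12)+\frac12$, clipped to $[0,1]$. On $\mathcal X$ this produces $\omega$ exactly. From then on, $\omega$ is copied forward. This stage fits because $l\ge L_0$.
- Layer $l-1$ has the $m$ nodes $H_i=\psi(1-|\omega^1-i|)=1\{\omega^1=i\}$.
- Layer $l$ has the $m$ nodes $\psi(\sum_iu_{ij}H_i-|\omega^2-j|)$. Their sum is $U_0=u_{\omega^1\omega^2}$.
- Layers $l+1,\dots,l+d$ compute $U_{h+1}=T_{2b}(U_h)$. They also accumulate $U=\sum_{h<d}\psi(U_h-|\omega^3-h|)$. Thus $U\in I_x$ for $x=x_{\omega^1\omega^2\omega^3}$.
- Let $\iota$ be the integer with binary digits $\omega^4$. The point $(\iota+U)/(gM)$ lies in an even-numbered cell of the uniform partition of $[0,1]$ into $2bgM$ intervals, and that interval identifies $(\iota,x)$. Layer $l+d+1$ applies a piecewise linear $F$ that takes the value prescribed by the message on each such interval.
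- Layer $l+d+2$ computes $\psi(F-|\omega^0-0|)=f$, which is copied to the output.

*Step 4: the cost.* Apply Lemma A.4. Let $S$ be the $m^2$ weights $u_{ij}$, centered in their intervals, and let $\rho=(2b)^{-d}/2$. Since $\log L=o(\log n)$, these weights cost at most
$$m^2\{\tfrac12+\log(2L\log n)+d\log(2b)\}=(1+o(1))\,G\log M .$$

Apart from the two sets of $m$ nodes, each layer has at most $b^2$ nodes. All weights are at most $b^2$ in absolute value. Since $p\le m_l$ and $Lb^2\le m_l$, we have $|S'|=O(m_lb^2)$. These weights cost $O(m_lb^6)=o(G)$, because $m_l\ge n^\alpha$. Finally,
$$A(z)\le m(a_{l-1}+a_l)+b^2\sum_ja_j\le(1+o(1))G .$$
Hence $d_{KL}(q,\pi)\le G(\sigma^2t/2+C\log t)$.

The approximation bound in Lemma A.4 gives $E_q\Lambda\ge\Lambda(f)-C$ w.h.p., and $nE_qd_H^2\ge nd_H^2(f)-C$. Combining these bounds with (8) proves the lemma. ∎

**Proof of Lemma 4.5.** A network with an empty layer is constant. For $s=1$, take $f=x_1$. Any constant differs from $\epsilon x_1$ by at least $\epsilon/4$ on half of the cube, which suffices.

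*Step 1: the function.* For $s\ge n^\alpha$, put $v=\lfloor s/3\rfloor$, $L'=\lfloor\alpha L/20\rfloor$ and $J=v^{L'}$. For $j\le v$ let $I_j=[(j-1)/v,(j-\frac12)/v]$. Define
$$f(x)=T_J\Big(\sum_{j=1}^v\psi\big(x_{j+1}-2v\,{\rm dist}(T_J(x_1),I_j)\big)\Big).$$
If $T_J(x_1)\in I_j$, then $f(x)=T_J(x_{j+1})$.

Each $T_J$ takes $L'$ layers of $v+1$ nodes, and each distance takes two nodes. Copying $x_2,\dots,x_{v+1}$ as needed, we obtain $f$ at a single node after $2L'+3\le\alpha L/5$ layers. These layers have at most $3v\le s$ nodes and row norms at most $n$.

By homogeneity of $\psi$, we may scale the $i$th of these layers by $n^{-i}$. Its row norms are then at most one. At least $L/2$ layers remain, and $B^{L/2}\ge n^{2L'+3}$. One node in each of them restores the scale to $\epsilon f$. Thus $\epsilon f\in\mathcal F_s$.

*Step 2: early layers are locally affine.* Suppose a network has $N_l\le v/2$ for some $l<l_1$. This includes constant functions, which can be realized with $N_0=0$. Fix the coordinates beyond $x_{v+1}$. Let $H$ be the vector of active outputs of layer $l$. The network is a function of $H$.

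The inputs with a given activation pattern in layers $0,\dots,l$ form a convex set on which $H$ is affine. Each layer splits an interval of a line into at most $k+1$ intervals. Since $v\ge n^{\alpha/2}$, a line meets at most $(k+1)^{l_1}\le v^{\alpha L/80}$ patterns.

Divide $[0,1]^{v+1}$ into cubes of side $\rho=v^{-\lfloor L'/2\rfloor}$. Consider the points $x$ for which some coordinate shift by $\pm(v+1)\rho$ changes the pattern or leaves the unit cube. Their measure is at most
$$2(v+1)^2\rho\,v^{\alpha L/80}\le1/2 .$$
For every other $x$, convexity shows that the $L_1$ ball of radius $(v+1)\rho$ has a single pattern. This ball contains the grid cube of $x$. So $H$ is affine on grid cubes of total measure at least $1/2$.

*Step 3: directions that the network cannot see.* Let $\mathcal C$ be such a cube. Let $W\subset\mathbb R^v$ be the space of directions in $(x_2,\dots,x_{v+1})$ along which $H$ is constant on $\mathcal C$. Then $\dim W\ge v/2$.

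The diagonal entries of the orthogonal projection onto $W$ lie in $[0,1]$ and sum to $\dim W$. So at least $v/3$ of them are at least $1/4$. For each such index $j$, rescaling the $j$th column gives $w\in W$ with $w_j=1$ and $\|w\|_2\le2$.

Since $J\rho$ is an integer, the variables $T_J(x_i)$ are independent and uniform when $x$ is uniform on $\mathcal C$. The slab $\mathcal C_j=\mathcal C\cap\{T_J(x_1)\in I_j\}$ therefore has measure $|\mathcal C|/(2v)$. On half of it, $|T_J(x_{j+1})-\frac12|\ge\frac14$.

The shift $x'=x+(0,w)/J$ moves a fraction at most $2\sqrt v/(J\rho)\le1/4$ of the slab out of $\mathcal C$. When $x'$ stays inside, $\eta_\theta(x')=\eta_\theta(x)$ and $f(x')=1-f(x)$. Hence, on a quarter of the slab, $|\Delta|\ge\epsilon/4$ at $x$ or at $x'$. So $|\Delta|\ge\epsilon/4$ on at least an eighth of $\mathcal C_j$.

The slabs are disjoint. Summing over $j$ and over the cubes gives measure at least $1/96$, for every value of the fixed coordinates. Therefore
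$$d_H^2\ge(1-e^{-\epsilon^2/128})/96>\epsilon^2/25000 .$$
Since $v/2\ge s/8$, the lemma follows. ∎

**Proof of Corollary 4.8.** For $l\ge1$ we have $\vartheta_l\asymp L\log n$. Also
$$c(p+1)L\log n\le(p+1)\vartheta_0\le CkL\log n .$$
It follows that $\sum_lr_l\asymp\epsilon_*^2$, that $R\le Cn\epsilon_*^2$, and that ${\rm cap}(z)\le CA(z)+\log n$.

Lemmas 4.1 and 4.3 give $E_{\pi^*}A\le Cn\epsilon_*^2$. Since $E_{\pi^*}\Lambda\ge\mathcal L(\pi^*)\ge-CR$, Lemma 4.2 gives the upper bound.

For these prices, $P_0\ge cn\epsilon_*^2$. Case 1 in the proof of Theorem 4.7(iii) gives the lower bound. ∎

## References

- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20. arXiv:1703.02930.
- Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138.
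- Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR* 26.
- Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W. and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.
- Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hinton, G. E. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.
- Jantre, S., Bhattacharya, S. and Maiti, T. (2021). Layer adaptive node selection in Bayesian neural networks: statistical guarantees and implementation details. arXiv:2108.11000.
- Jantre, S., Bhattacharya, S. and Maiti, T. (2023). Spike-and-slab shrinkage priors for structurally sparse Bayesian neural networks. arXiv:2308.09104.
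- Kong, I., Yang, D., Lee, J., Ohn, I., Baek, G. and Kim, Y. (2023). Masked Bayesian neural networks: theoretical guarantee and its posterior inference. *ICML*.
- Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity* 8.
- Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Yun, C., Sra, S. and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*.
- Zhu, X., Ohannessian, M. I. and Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.
- Zhu, X. and Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.
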